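# Sampling with ADMM-type Splitting at a Fixed Tolerance: A Bias Barrier and a Jump in Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The split Gibbs sampler (SGS) targets a product of densities by drawing from each factor multiplied by a Gaussian of variance $\rho^2$. Like the quadratic penalty method, it is biased at fixed $\rho$. In optimization, the alternating direction method of multipliers (ADMM) removes this bias using the same subproblems. We show that sampling admits no efficient analogue.

We consider two strongly convex, $1$-smooth potentials on $\mathbb R^d$, with a known common minimizer and condition number at most $\kappa$, where $\kappa\ge4$. We allow every algorithm that accesses them only through such draws, at tolerances no smaller than $\rho$. For $e^{-d}\le\rho^2\le d^{-1/2}$, any algorithm making $2\le N\le e^{cd}$ draws has worst-case total variation error at least $c\rho^2\sqrt d/(\sqrt{\log d}\,\log N)$, where $c>0$ is universal. SGS attains $O(\rho^2\sqrt d)$.

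We also determine the cost of going below the bias of SGS. Fix $\kappa$ and a sufficiently small precision, let $\rho^2=d^{-\alpha}/16$, and leave computation between draws unrestricted. The optimal number of draws is polynomial for $\alpha>1/2$. It is $\exp(d^{1/2-\alpha+o(1)})$ for $1/3<\alpha\le1/2$, and $\exp(d^{1-2\alpha+o(1)})$ for $0\le\alpha<1/3$. The exponent therefore jumps at $\alpha=1/3$.

## 1. Introduction

Variable splitting samples from a posterior $\pi\propto e^{-U_1-U_2}$ by treating its factors separately (Vono et al., 2019; Rendell et al., 2021). Its basic operation is a draw from the density proportional to $\exp(-U_i(z)-\|z-\theta\|^2/(2\rho^2))$, also called a restricted Gaussian oracle (Lee et al., 2021). Vono, Paulin and Doucet (2022) proved that the resulting split Gibbs sampler contracts at a dimension-free rate for each tolerance $\rho$. However, its limit $\pi_\rho$ differs from $\pi$. Controlling the difference forces $\rho$ to shrink with the dimension and with the required error, which slows the chain.

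The same authors point out that SGS mirrors the quadratic penalty method and lacks the dual variables of ADMM. In optimization, these variables make the limit exact at every fixed $\rho$. This suggests looking for a correction of SGS that keeps its conditional draws and removes its bias.

Such corrections exist in special cases. With one factor, the auxiliary variable already has the right law (Lee et al., 2021). A Gaussian factor can be deconvolved in advance (Vono et al., 2022, Section 3.1; Wang et al., 2026). This paper studies two general smooth and strongly log-concave factors, with no restriction on how the draws are chosen or combined.

*Contributions.* Let $\tau=M\rho^2$, where $M$ is the smoothness constant. The factors are centered throughout, and the lower bounds require the class of potentials to allow condition number $4$.

- We prove that, for $e^{-d}\le\tau\le d^{-1/2}$, no algorithm making $2\le N\le e^{cd}$ draws improves on the worst-case bias of SGS by more than a factor $O(\sqrt{\log d}\,\log N)$. This holds even for identical factors (Theorem 2).
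- We give an explicit two-point example on which, once $Cd^{-1/3}\log d\le\tau\le1$, a small constant error requires $\exp(c\tau^2d/\log^2(e/\tau))$ draws. This holds even if one factor is known. In particular, a dimension-free tolerance costs $e^{\Omega(d)}$ draws (Theorem 3).
- For $\tau\le1/16$, we construct a sampler with unrestricted computation between draws (Theorem 4). At fixed condition number and fixed small precision, it matches these lower bounds up to logarithmic factors in the exponent, outside a polylogarithmic window around $\tau=d^{-1/3}$. Across that window, the logarithm of the number of draws rises from $d^{1/6+o(1)}$ to $d^{1/3+o(1)}$ (Corollary 5).

*Notations and conventions.* We write $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. The Kullback–Leibler divergence is $D_{\rm KL}$, and $W_p$ is the Euclidean Wasserstein distance. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_{\rm HS}$ is the Euclidean norm of the entries of a tensor. The Gaussian law $\mathcal N(0,rI)$ is denoted by $\gamma_r$. The letters $c$ and $C$ stand for positive universal constants that may change between occurrences. We assume $d\ge2$.

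## 2. Background and Problem Formulation

This section recalls SGS and defines the algorithms with which it will be compared.

### 2.1 Bayesian Model and Split Gibbs Sampler

The target is $\pi\propto\exp(-U_1-U_2)$ on $\mathbb R^d$. The potentials may describe two shards of data, or a likelihood and a prior. We rescale space so that $M=1$, and hence $\tau=\rho^2$.

**Assumption 1.** For $i=1,2$, the potential $U_i$ is twice continuously differentiable, $\kappa^{-1}I\preceq\nabla^2U_i\preceq I$, and $\nabla U_i(0)=0$.

These are the smoothness, strong convexity and centering conditions of Vono et al. (2022), for two factors and identity matrices. One iteration of SGS draws

$$
z_i\sim\Pi_\rho(z_i\mid\theta)\propto\exp\Big(-U_i(z_i)-\frac{\|z_i-\theta\|^2}{2\rho^2}\Big),\qquad i=1,2, \tag{1}
$$

and then $\theta\sim\mathcal N((z_1+z_2)/2,\rho^2I/2)$. The invariant law of $\theta$ is

$$
\pi_\rho\propto(e^{-U_1}*\gamma_{\rho^2})\,(e^{-U_2}*\gamma_{\rho^2}).
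$$

### 2.2 Split Samplers

A *query* consists of an index $i\in\{1,2\}$, a symmetric matrix $0\preceq Q\preceq\tau^{-1}I$ and a vector $v\in\mathbb R^d$. Its answer is a fresh draw from the density proportional to

$$
\exp\big(-U_i(z)-\tfrac12z^\top Qz+v^\top z\big). \tag{2}
$$

This covers (1) at every center and every tolerance at least $\rho$. It also covers anisotropic couplings and exact draws from a single factor.

A *split sampler* with budget $N$ is a randomized algorithm that makes at most $N$ adaptive queries and returns a point $X\in\mathbb R^d$. It knows $d$, $\kappa$ and $\tau$, and may perform any measurable computation. It has no other access to the potentials. Define

$$
\mathcal E(N)=\inf_{\text{split samplers}}\ \sup_{U_1,U_2}\ \|\mathrm{Law}(X)-\pi\|_{\rm TV},
$$

where the supremum is over pairs satisfying Assumption 1. Let $N^\star(\epsilon)$ be the least $N\ge2$ such that $\mathcal E(N)\le\epsilon$.

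### 2.3 Connections with Optimization Methods

Replacing a draw from (2) by the mode of (2) gives a proximal step, and $v$ can carry a dual variable. ADMM uses only such steps. On smooth and strongly convex problems, it converges linearly to the exact minimizer for every fixed penalty, at a dimension-free rate (Lions and Mercier, 1979; Giselsson and Boyd, 2017).

Split samplers therefore include every modification of SGS by dual variables, momentum, over-relaxation or interacting copies. They also include schedules of tolerances bounded below by $\rho$. They exclude methods that evaluate $U_i$ or $\nabla U_i$.

## 3. Quantitative Results on the Bias of SGS

We first record the benchmark against which the lower bounds should be read. Vono et al. (2022) bound the bias by a quantity of leading order $\tau d$. Bounds proportional to $\sqrt d$ were obtained in special cases by Yuan et al. (2023, Section 5). We need the following version.

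**Proposition 1.** *Suppose that Assumption 1 holds and $0<\tau\le1$. Then*

$$
\|\pi_\rho-\pi\|_{\rm TV}\le2\tau\sqrt d .
$$

*Moreover, SGS started at the origin is within $3\tau\sqrt d$ of $\pi$ in total variation after $C\kappa\tau^{-1}\log(e\kappa/\tau)$ iterations.*

*Proof.* See Appendix A.3. ∎

Thus, when $\tau\le\epsilon/(3\sqrt d)$, running SGS at squared tolerance $\epsilon/(3\sqrt d)$ reaches precision $\epsilon$ with polynomially many draws.

## 4. Main Results: Explicit Bounds on the Number of Draws

### 4.1 Lower Bounds

The first result shows that additional draws reduce the error at most logarithmically.

**Theorem 2 (Bias barrier).** *There is a universal $c>0$ such that, for $\kappa\ge4$, $e^{-d}\le\tau\le1$ and $2\le N\le e^{cd}$,*

$$
\mathcal E(N)\ge c\,\min\Big\{1,\ \frac{\tau\sqrt d}{\sqrt{\log d}\,\log N}\Big\}.
$$

*The bound remains valid under the promise that $U_1=U_2$.*

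*Proof.* See Appendix B.1. ∎

The proof perturbs both factors by the same random field. Each draw is biased toward large values of the field, and a draw from $\pi$ is biased twice as much. Distinct draws lie so far apart that no output point can inherit the bias of more than one of them.

A different obstruction becomes stronger at larger tolerances.

**Theorem 3 (Barrier at large tolerance).** *Let $\kappa\ge4$, $0<\tau\le1$ and $\bar\tau=\tau/\log(e/\tau)$. There is a universal $c>0$ such that*

$$
2\le N\le\exp(c\bar\tau^2d)\quad\Longrightarrow\quad\mathcal E(N)\ge c\,\min\{1,\bar\tau^3d\}.
$$

*The bound remains valid if $U_2$ is a known separable potential and $U_1$ is one of two known potentials.*

*Proof.* See Appendix B.2. ∎

Here small oscillations in $U_2$ concentrate $\pi$ on a set that draws from the first factor almost never visit. We modify $U_1$ on that set.

### 4.2 Upper Bound and Complexity Regimes

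**Theorem 4 (Upper bound).** *Let $\kappa\ge1$, $0<\epsilon\le1/2$, $0<\tau\le1/16$ and $\Lambda=\log(e\kappa d/\epsilon)$. Then*

$$
\log N^\star(\epsilon)\le C\Lambda^3\Big(1+\min\Big\{d,\frac{\tau\sqrt d}{\epsilon}\Big\}\Big)+C\tau^2d .
$$

*The term $C\tau^2d$ can be omitted if $\tau^3d\le c\epsilon^2/(\kappa\Lambda)$.*

*Proof.* See Appendix C. ∎

The sampler learns the gradients of slightly smoothed factors near its current state. The local law that it must simulate is within Wasserstein distance of order $\tau^{3/2}\sqrt d$ of laws from which it can draw directly. When this distance is small, Lipschitz continuity transfers the learned gradients to the required law. Otherwise the sampler uses importance resampling, at cost $e^{O(\tau^2d)}$. Theorem 3 shows that this change of regime belongs to the problem itself.

**Corollary 5 (Complexity regimes).** *There is a universal $\epsilon_0>0$ with the following property. Fix $\kappa\ge4$, $0<\epsilon\le\epsilon_0$ and $\alpha\ge0$ with $\alpha\ne1/3$. Let $\tau=d^{-\alpha}/16$. As $d\to\infty$,*

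$$
\log N^\star(\epsilon)=d^{\psi(\alpha)+o(1)},\qquad
\psi(\alpha)=\begin{cases}1-2\alpha,&0\le\alpha<1/3,\\ 1/2-\alpha,&1/3<\alpha\le1/2,\\ 0,&\alpha>1/2.\end{cases}
$$

*For $\alpha>1/2$, $N^\star(\epsilon)$ is bounded by a polynomial in $d$.*

*Proof.* Take $\epsilon_0\le1/2$ smaller than the constants in Theorems 2 and 3. If $\alpha<1/3$, then $\bar\tau^3d\to\infty$, so Theorem 3 gives $\log N^\star\ge c\bar\tau^2d$. If $1/3<\alpha<1/2$, Theorem 2 gives $\log N^\star\ge\tau\sqrt{d/\log d}$ for large $d$. For $\alpha\ge1/2$, use $N^\star\ge2$.

The upper bounds follow from Theorem 4, whose last condition holds for large $d$ when $\alpha>1/3$. The final claim follows from Proposition 1. ∎

| Squared tolerance | Optimal number of draws | Lower bound | Upper bound |
|---|---|---|---|
| $\alpha>1/2$ | at most polynomial | – | SGS |
| $1/3<\alpha<1/2$ | $\exp(d^{1/2-\alpha+o(1)})$ | Theorem 2 | Theorem 4, without resampling |
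| $0\le\alpha<1/3$ | $\exp(d^{1-2\alpha+o(1)})$ | Theorem 3 | Theorem 4, with resampling |

*Table 1: Complexity at $\tau=d^{-\alpha}/16$, for fixed $\kappa\ge4$ and fixed $\epsilon\le\epsilon_0$.*

The bounds also determine the dependence on the precision. Suppose that $\kappa\ge4$, $\epsilon\le\epsilon_0$, $e^{-d}\le\tau\le1/16$ and $\tau^3d\le c\epsilon^2/(\kappa\Lambda)$. Theorems 2 and 4 then show that $\log N^\star(\epsilon)$ equals $1+\min\{d,\tau\sqrt d/\epsilon\}$ up to factors polynomial in $\Lambda$.

### 4.3 Comparison with Existing Results

*Samplers with other forms of access.* With gradient queries and unrestricted computation, well-conditioned targets can be sampled to constant precision with $d^{o(1)}$ queries (OpenAI, 2026). The superpolynomial costs above are therefore due to the form of access.

Liu and Chewi (2026), following Lee et al. (2021) and Fan et al. (2023), obtain high accuracy from evaluations of one potential and its gradient, together with conditional draws from the other. Their squared tolerance is $d^{-1/2}$ up to logarithms. Theorem 3 shows that this scale is necessary for high accuracy, even with full knowledge of the former potential. Indeed, if $\tau=d^{-\alpha}$ with $0\le\alpha<1/2$, polynomially many draws leave an error of at least $cd^{-1/2}$ for large $d$.

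*Lower bounds.* Chewi et al. (2023) and Zhou and Suzuki (2026) prove lower bounds for log-concave sampling from pointwise queries. Xun and Price (2026) prove polynomial lower bounds for sampling from approximate smoothed scores. We know of no earlier lower bound that identifies the bias barrier for two smooth, strongly log-concave factors, or the transition at $d^{-1/3}$.

*Techniques.* Hiding oscillations under Gaussian noise is the source of logarithmic rates in deconvolution (Carroll and Hall, 1988; Fan, 1991). Theorem 2 combines this idea with a comparison to a planted model, as in Achlioptas and Coja-Oghlan (2008). Gaussian random potentials, and their mean shift under tilting, are also used by Zhou and Suzuki (2026). Theorem 3 uses Le Cam's two-point method. Theorem 4 uses the proximal sampler, score matching (Hyvärinen, 2005), and the spectral comparison through contractions of Milman (2018).

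## 5. Conclusion

For two general factors, the conditional draws of SGS cannot be rearranged into an efficient exact method at a fixed tolerance. With a polynomial budget, the bias of SGS is optimal up to logarithms in the range $e^{-d}\le\tau\le d^{-1/2}$. With larger budgets, the complexity at fixed precision has two thresholds, near $\tau=d^{-1/2}$ and $\tau=d^{-1/3}$, and its exponent is discontinuous at the second.

Several questions remain. We have not located the second threshold within its polylogarithmic window, nor determined its exact dependence on $\epsilon$ and $\kappa$. Theorem 4 counts draws only and is not a practical algorithm. We have also not studied Wasserstein error or a growing number of factors.

## Appendix A. Auxiliary Results and Proofs for Section 3

### A.1 Standard Facts

Let $\nu\propto e^{-G}$, where $\nabla^2G\succeq\lambda I$ and $\lambda>0$. We use the following published results.

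**(F1)** (Brascamp and Lieb, 1976.) For $\phi$ of class $C^1$,
$$\mathrm{Var}_\nu\phi\le\mathbb E_\nu[\nabla\phi^\top(\nabla^2G)^{-1}\nabla\phi]\le\lambda^{-1}\mathbb E_\nu\|\nabla\phi\|^2.$$

**(F2)** (Bakry and Émery, 1985; Otto and Villani, 2000.) For a positive $C^1$ density $\mu$,
$$\tfrac\lambda2W_2^2(\mu,\nu)\le D_{\rm KL}(\mu\|\nu)\le\tfrac1{2\lambda}\mathbb E_\mu\|\nabla\log(\mu/\nu)\|^2.$$

**(F3)** For every $u_0$,
$$(\mathbb E_\nu\|u-u_0\|^2)^{1/2}\le\sqrt{d/\lambda}+\|\nabla G(u_0)\|/\lambda.$$
At the mode this is Durmus and Moulines (2019, Proposition 1). The general case follows from strong convexity.

**(F4)** (Caffarelli, 2000.) If $\lambda=1$, then $\nu$ is the image of $\gamma_1$ under a $1$-Lipschitz map.

**(F5)** (Chen et al., 2022.) Consider the *proximal sampler*, which draws $\theta_t\sim\mathcal N(x_{t-1},hI)$ and then draws $x_t$ from the density proportional to $\exp(-G(x)-\|x-\theta_t\|^2/(2h))$. It satisfies
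$$D_{\rm KL}(\mathrm{Law}(x_t)\|\nu)\le(1+\lambda h)^{-2t}D_{\rm KL}(\mathrm{Law}(x_0)\|\nu).$$

### A.2 Smoothed Potentials

Normalize $U_i(0)=0$. For $0<r\le1$, let $V_i=-\log(e^{-U_i}*\gamma_r)$, which is a smooth function.

**Lemma 6.** *Under Assumption 1:*

*(a) $(2\kappa)^{-1}I\preceq\nabla^2V_i\preceq I$;*

*(b) $V_i\ge0$, $V_i(0)\le rd/2$ and $\|\nabla V_i\|^2\le2V_i$;*

*(c) $\|\nabla^j\partial_lV_i\|_{\rm HS}\le j!\,r^{(1-j)/2}$ for every $j\ge1$ and every coordinate $l$.*

*Proof.* Let $q_y(z)\propto\exp(-U_i(z)-\|z-y\|^2/(2r))$. Then $\nabla^2V_i(y)=r^{-1}I-r^{-2}\mathrm{Cov}(q_y)$. The Cramér–Rao inequality and (F1) give

$$
(r^{-1}+1)^{-1}I\preceq\mathrm{Cov}(q_y)\preceq(r^{-1}+\kappa^{-1})^{-1}I,
$$

which proves (a).

The first two claims in (b) follow from $0\le U_i(z)\le\|z\|^2/2$ and Jensen's inequality. The third follows from $0\le V_i(y-\nabla V_i(y))\le V_i(y)-\|\nabla V_i(y)\|^2/2$.

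For (c), we iterate the Poincaré inequality on polynomials, in the manner of Kothari and Steinhardt (2017) and Li and Liu (2022). With expectations taken under $q_y$, define

$$
A_j(z)=\nabla_v^j\big(e^{v^\top z}/\mathbb Ee^{v^\top Z}\big)\big|_{v=0}.
$$

Then $A_0=1$ and $\mathbb EA_j=0$ for $j\ge1$. If $B$ is a symmetric tensor with slices $B_1,\dots,B_d$, Leibniz's rule gives $\partial_m\langle B,A_j\rangle=j\langle B_m,A_{j-1}\rangle$. By (F1) and induction,

$$
\mathbb E\langle B,A_j\rangle^2\le(j!)^2r^j\|B\|_{\rm HS}^2 .
$$

We have $\partial_lV_i(y)=\mathbb E\,\partial_lU_i$, and $q_{y+rv}$ is the exponential tilt of $q_y$ by $v$. Hence $r^j\nabla^j\partial_lV_i(y)=\mathbb E[\partial_lU_i\,A_j]$. Since $\mathrm{Var}(\partial_lU_i)\le r$ by (F1), the Cauchy–Schwarz inequality proves (c). ∎

The sum $V=V_1+V_2$ is nonnegative and $\kappa^{-1}$-strongly convex, with $V(0)\le d$. Its minimizer therefore has squared norm at most $2\kappa d$, and (F3) gives

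$$
\mathbb E_{\pi_{\sqrt r}}\|x\|^2\le6\kappa d. \tag{3}
$$

### A.3 Proof of Proposition 1

Fix $0<r\le\tau$ and take expectations under $\pi_{\sqrt r}\propto e^{-V}$. Let $\mathcal L=\Delta-\nabla V\cdot\nabla$. The heat equation for each $e^{-V_i}$ gives

$$
\partial_r\pi_{\sqrt r}=-\tfrac12(F-\mathbb EF)\,\pi_{\sqrt r},\qquad F=\mathcal LV+2\nabla V_1\cdot\nabla V_2 .
$$

Lemma 6 provides Gaussian tails and bounded derivatives of order at least two. This justifies the differentiation and the integrations by parts below.

Since $\mathbb E\|\nabla V\|^2=\mathbb E\Delta V\le2d$, the integrated Bochner identity gives

$$
\mathbb E(\mathcal LV)^2=\mathbb E\|\nabla^2V\|_{\rm HS}^2+\mathbb E[\nabla V^\top\nabla^2V\,\nabla V]\le8d .
$$

Write $H_i=\nabla^2V_i$. The gradient of $\nabla V_1\cdot\nabla V_2$ is $w=H_1\nabla V_2+H_2\nabla V_1$. For every vector $u$, Cauchy–Schwarz and Lemma 6 give

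$$
(u^\top w)^2\le u^\top(H_1+H_2)u\,\big(\|\nabla V_1\|^2+\|\nabla V_2\|^2\big)\le2V\,u^\top(H_1+H_2)u .
$$

Thus $w^\top(\nabla^2V)^{-1}w\le2V$. By convexity, $\mathbb EV\le V(0)+\mathbb E[x\cdot\nabla V]\le2d$. Hence (F1) yields $\mathrm{Var}(\nabla V_1\cdot\nabla V_2)\le4d$.

The standard deviation of $F$ is therefore at most $7\sqrt d$, and $\|\partial_r\pi_{\sqrt r}\|_{L^1}\le\frac72\sqrt d$. As $r\to0$, each $e^{-V_i}$ tends to $e^{-U_i}$ in $L^2$, so $\pi_{\sqrt r}\to\pi$ in $L^1$. Integrating over $r$ proves the bias bound.

For the second claim, Vono et al. (2022, Appendix C.1) show that the draws (1) at $\theta$ and $\theta'$ can be coupled within distance $\|\theta-\theta'\|/(1+\tau/\kappa)$. One iteration thus contracts $W_1$ by $(1+\tau/\kappa)^{-1}$. Because the update of $\theta$ is Gaussian, the two transition laws are also within $\|\theta-\theta'\|/\sqrt\tau$ in total variation. By (3), the distance to $\pi_\rho$ after $t+1$ iterations is at most

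$$
\sqrt{6\kappa d/\tau}\,(1+\tau/\kappa)^{-t}.
$$

This is at most $\tau\sqrt d$ after the stated number of iterations. ∎

## Appendix B. Proofs of the Lower Bounds

Call a Gaussian law *spread* if its covariance is at least $(\tau/2)I$. Such a law is a mixture of the product laws $\mathcal N(m,\tau I/2)$. When $U_i(z)=\|z\|^2/4$ and $\tau\le1$, every law (2) is spread, since its precision is $I/2+Q\preceq(2/\tau)I$.

### B.1 Proof of Theorem 2

Set

$$
\omega^2=\frac{160\log(100N)}{\tau d},\qquad\delta=e^{-\omega^2\tau d/16}=(100N)^{-10}.
$$

For $c$ small enough, the condition $2\le N\le e^{cd}$ ensures that $\omega^2\tau\le1$ and that $d$ exceeds any prescribed constant.

Define the following vectors in $\mathbb R^{2^d}$:

$$
\Phi(x)=\bigotimes_{j=1}^d(\cos\omega x_j,\ \sin\omega x_j),\qquad\Psi(x)=\frac{\Phi(x)+\Phi(-x)}{\sqrt2}.
$$

With $K(u)=\prod_j\cos\omega u_j$, we have

$$
\langle\Phi(x),\Phi(y)\rangle=K(x-y),\qquad\langle\Psi(x),\Psi(y)\rangle=K(x-y)+K(x+y).
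$$

For a standard Gaussian vector $\xi$, let $H_\xi(x)=\langle\xi,\Psi(x)\rangle$. This function is smooth, bounded and even.

**Lemma 7.** *There is a universal $C_0$ such that $\sup_x\|\nabla^2H_\xi(x)\|\le C_0\omega^2\sqrt{d\log d}$ with probability at least $1-e^{-5d}$.*

*Proof.* Let $F(x)=\nabla^2\langle\xi,\Phi(x)\rangle$ and $S=\sup_x\|F(x)\|$. Then $\|\nabla^2H_\xi\|\le\sqrt2S$.

Differentiating $\Phi$ in $x_j$ multiplies it by $\omega$ and shifts $x_j$ by a quarter period. Therefore $\|\partial_jF\|\le\omega S$. Take a grid with $7d$ equally spaced values per period in each coordinate. Up to periodicity, every point is within $\ell^1$ distance $1/(2\omega)$ of the grid. Thus $S$ is at most twice the maximum of $\|F\|$ on the grid.

Using a $1/4$-net of the unit sphere with at most $9^d$ elements, we get $S\le4\max|v^\top F(x)v|$, where the maximum is over at most $(63d)^d$ pairs $(x,v)$.

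If $\zeta$ is uniform on $\{-\omega,\omega\}^d$, then $K(u)=\mathbb E\cos(\zeta^\top u)$. Each $v^\top F(x)v$ is therefore a centered Gaussian variable of variance $\mathbb E(\zeta^\top v)^4\le3\omega^4$. A union bound completes the proof. ∎

We next describe what adaptive draws reveal about $\xi$. Fix $0<a\le1/2$ and $1\le n\le N$. Let $z_0$ be a random seed. For each $l\le n$, let $\nu_l$ be a spread Gaussian law determined by $z_0,\dots,z_{l-1}$. Put $w=\sum_{l=1}^n\Psi(z_l)$, and consider two joint laws of $(\xi,z_0,\dots,z_n)$.

- Under $\mathbb P$, the vector $\xi$ is standard Gaussian and independent of $z_0$. Successively, $z_l\sim e^{aH_\xi}\nu_l/Z_l$, where $Z_l=\int e^{aH_\xi}d\nu_l$.
- Under $\mathbb Q$, we first draw $z_l\sim\nu_l$ successively, and then draw $\xi\sim\mathcal N(aw,I)$.

**Lemma 8.** *We have $\mathbb E_{\mathbb Q}\sup_y|\langle w,\Psi(y)\rangle|\le1.1$ and $\|\mathbb P-\mathbb Q\|_{\rm TV}\le a/1000$.*

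*Proof.* Let $D(u)=\prod_j(7+\cos2\omega u_j)/8$. For real $s$ and $t$,

$$
|\cos s\cos t|\le\frac{1+|\cos(s-t)|}2\le\frac{7+\cos2(s-t)}8 .
$$

It follows that

$$
|K(y-x)K(y-x')|\le D(x-x'),\qquad|K|\le D. \tag{4}
$$

If $y$ has a spread law, the mixture representation gives, for every fixed $u$,

$$
\mathbb ED(y+u)\le\Big(\frac{7+e^{-\omega^2\tau}}8\Big)^d\le\delta. \tag{5}
$$

The same bound applies to $2y$, which is also spread.

Consider the list of $2n$ points $\pm z_1,\dots,\pm z_n$. By (5), any two entries $x,x'$ at different positions in the list satisfy $\mathbb E_{\mathbb Q}D(x-x')\le\delta$. Let $\mathcal G$ be the event that $D(x-x')\le(100N)^{-2}$ for all such pairs. Markov's inequality and a union bound give

$$
\mathbb Q(\mathcal G^c)\le2N^2(100N)^2\delta\le(100N)^{-6}.
$$

The quantity $\langle w,\Psi(y)\rangle$ is the sum of $K(y-x)$ over the list. On $\mathcal G$, inequality (4) shows that at most one term exceeds $(100N)^{-1}$ in absolute value. Hence $\sup_y|\langle w,\Psi(y)\rangle|\le1.02$ on $\mathcal G$. This supremum never exceeds $2N$, so the first claim follows.

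For the second claim, the factors $e^{a\langle\xi,w\rangle}$ cancel in the likelihood ratio, leaving

$$
\log\frac{d\mathbb Q}{d\mathbb P}=\sum_{l=1}^n\log Z_l-\frac{a^2}2\|w\|^2 .
$$

By (4) and (5), $\mathbb E_{\mathbb Q}\|w\|^2\ge n-2N^2\delta$. Put $J(y)=\langle w,\Psi(y)\rangle+K(2y)/2$. Jensen's inequality and the Gaussian moment generating function give

$$
\mathbb E_{\mathbb Q}[\log Z_l\mid z_0,\dots,z_n]\le\frac{a^2}2+\log\int e^{a^2J}d\nu_l .
$$

After this conditioning, $\nu_l$ is a fixed spread law, so $\int|J|\,d\nu_l\le3N\delta$. On $\mathcal G$ we have $|a^2J|\le1$, and hence $e^{a^2J}\le1+2a^2|J|$. The last logarithm is then at most $6Na^2\delta$. Outside $\mathcal G$ it is at most $3Na^2$. Therefore

$$
D_{\rm KL}(\mathbb Q\|\mathbb P)\le a^2N^2\big(7\delta+3(100N)^{-6}\big)\le10^{-11}a^2 .
$$

Pinsker's inequality concludes the proof. ∎

*Proof of Theorem 2.* Set

$$
\sigma=\min\Big\{\frac1{10},\ \frac1{4C_0\omega^2\sqrt{d\log d}}\Big\},\qquad U_1(x)=U_2(x)=\frac{\|x\|^2}4-\sigma H_\xi(x).
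$$

On the event of Lemma 7, these potentials are even and have Hessians between $I/4$ and $3I/4$. They then satisfy Assumption 1. For every $\xi$, the laws (2) and the target $\pi^\xi\propto e^{2\sigma H_\xi}\gamma_1$ are well defined.

We use the test function $\phi_\xi=\sin(H_\xi/2)$. If $x$ is determined by $z_0,\dots,z_n$, then

$$
\mathbb E_{\mathbb Q}[\phi_\xi(x)\mid z_0,\dots,z_n]=\sin\big(a\langle w,\Psi(x)\rangle/2\big)\,e^{-\|\Psi(x)\|^2/8}. \tag{6}
$$

A run of any split sampler, padded to $N$ queries, has law $\mathbb P$ with $a=\sigma$ and $n=N$. By (6) and Lemma 8, its output satisfies

$$
\mathbb E\phi_\xi(X)\le0.55\sigma+0.002\sigma\le0.56\sigma .
$$

A draw from $\pi^\xi$ corresponds to $a=2\sigma$, $n=1$ and $\nu_1=\gamma_1$. At $x=z_1$, the right side of (6) is $\sin(\sigma q)e^{-q/8}$, where $q=1+K(2z_1)\in[0,2]$. This expression is $2\sigma$-Lipschitz in $q$, and $\mathbb E_{\mathbb Q}|q-1|\le\delta$. Thus

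$$
\mathbb E_\xi\int\phi_\xi\,d\pi^\xi\ge e^{-1/8}\sin\sigma-2\sigma\delta-0.004\sigma\ge0.87\sigma .
$$

Since $|\phi_\xi|\le1$, the total variation error of the sampler, averaged over $\xi$, is at least $0.15\sigma$.

Finally, $\omega^2\le1/\tau\le e^d$ implies $e^{-5d}\le\sigma/100$ for large $d$. Some $\xi$ in the event of Lemma 7 therefore gives error at least $0.14\sigma$. Substituting the value of $\omega$ proves the theorem. ∎

### B.2 Proof of Theorem 3

We use two elementary facts about a probability measure $\nu$ and its tilt $\nu_f\propto e^{-f}\nu$, where $\|f\|_\infty\le1$:

$$
\|\nu_f-\nu\|_{\rm TV}\le\int|e^{-f}-1|\,d\nu\le2\int|f|\,d\nu,\qquad
\mathrm{Var}_{\nu_f}\phi\ge e^{-2\|f\|_\infty}\mathrm{Var}_\nu\phi. \tag{7}
$$

Set $a=\bar\tau/160$, $\omega^2=1/(4a)$ and $\delta=e^{-a^2d/128}$. Then $a\le1/160$, $\omega^2\ge40$ and

$$
e^{-\omega^2\tau/4}=(\tau/e)^{10}\le a/16. \tag{8}
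$$

Define

$$
U_1^0(x)=\frac{\|x\|^2}4,\qquad U_2(x)=\frac{\|x\|^2}4-a\sum_{j=1}^d\cos\omega x_j,\qquad S(x)=\frac1{ad}\sum_{j=1}^d\cos\omega x_j .
$$

The pair $(U_1^0,U_2)$ satisfies Assumption 1. Its target $\pi^0$ is a product measure with marginals proportional to $\exp(-x^2/2+a\cos\omega x)$.

*A set that the draws miss.* Under a standard Gaussian, $\cos\omega x$ has positive mean and variance $(1-e^{-\omega^2})^2/2$. Along an exponential tilt, the derivative of the mean is the variance. Together with (7), this gives $\mathbb E_{\pi^0}S\ge0.49$.

Under any law $\mathcal N(m,\tau I/2)$, inequality (8) gives $\mathbb ES\le1/16$. Hoeffding's inequality with deviation $1/8$, and the mixture representation, now yield

$$
\pi^0(S<1/3)\le\delta,\qquad\nu(S>1/5)\le\delta\quad\text{for every spread }\nu. \tag{9}
$$

*The second potential.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/5]$ and equals one on $[1/3,\infty)$. Let

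$$
U_1^1=U_1^0+g,\qquad g(x)=\lambda\,\chi(S(x))\cos x_1,\qquad\lambda=c_1\min\{1,a^3d\}.
$$

Both $\|\nabla S\|^2$ and $\|\nabla^2S\|$ are at most $1/(4a^3d)$. Hence $\|\nabla^2g\|\le C\lambda(1+1/(a^3d))$, which is at most $1/4$ for a suitable universal $c_1\le1/2$. Since $g$ is even, the pair $(U_1^1,U_2)$ satisfies Assumption 1. Call its target $\pi^1$.

*Separation of the targets.* Let $\tilde\pi\propto e^{-\lambda\cos x_1}\pi^0$. Differentiating the mean of $\cos x_1$ along this tilt and using (7), we obtain

$$
\|\tilde\pi-\pi^0\|_{\rm TV}\ge\frac\lambda2\,e^{-2\lambda-2a}\,\frac{(1-e^{-1})^2}2\ge\frac\lambda{30}.
$$

By (7) and (9), $\|\tilde\pi-\pi^1\|_{\rm TV}\le2\lambda\,\tilde\pi(S<1/3)\le2\lambda e^{2\lambda}\delta\le6\lambda\delta$.

*Closeness of the runs.* A query to the second factor has the same answer law in both instances. By (7) and (9), the two answer laws of any query to the first factor are within $2\lambda\delta$ in total variation. Coupling the runs query by query shows that their output laws are within $2N\lambda\delta$. The triangle inequality gives

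$$
2\mathcal E(N)\ge\lambda\big(1/30-6\delta-2N\delta\big).
$$

If $2\le N\le\exp(a^2d/1280)$, then $N\delta\le N^{-9}\le1/512$. It follows that $\mathcal E(N)\ge\lambda/120$. ∎

## Appendix C. Proof of Theorem 4

### C.1 Reduction to a Local Problem

Set

$$
s=\frac{\epsilon}{8\sqrt d},\qquad h=\max\{\tau,s\}\le\frac1{16},\qquad k=\frac hs .
$$

Let $V_1,V_2$ be the potentials of Lemma 6 with $r=s$. By Proposition 1, the law $\pi_{\sqrt s}\propto e^{-V_1-V_2}$ is within $\epsilon/4$ of $\pi$.

The *exact chain* is the proximal sampler for $\pi_{\sqrt s}$ with step $h$, started from $\gamma_1$. By (F2) and Lemma 6, its initial divergence is at most $C\kappa d$. By (F5), we can choose $T=\lceil C\kappa\Lambda/h\rceil$ so that the law of $x_T$ is within $\epsilon/8$ of $\pi_{\sqrt s}$.

Facts (F2) and (F5), together with (3), also give $\mathbb E\|\theta_t\|^2\le C\kappa^2d$. Choose $R=C\kappa\sqrt{dT/\epsilon}\ge\sqrt d$ so that, for the exact chain,

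$$
\mathbb P\big(\max_{t\le T}\|\theta_t\|>R\big)\le\epsilon/8. \tag{10}
$$

The remaining parameters are

$$
\eta=\frac{\epsilon}{36\sqrt T},\qquad L=\lceil\log_2(3R/\eta)\rceil,\qquad p=\frac{\epsilon}{32LT}.
$$

Each of $k,T,R,L,1/\eta$ and $1/p$ is at most $e^{C\Lambda}$.

Fix $\theta$ with $\|\theta\|\le R$, and put $f_i(u)=V_i(\theta+\sqrt h\,u)$. Let $\mathcal C$ be the class of smooth functions $\varphi$ such that

$$
0\preceq\nabla^2\varphi\preceq hI,\qquad\|\nabla\varphi(0)\|\le2R,\qquad\|\nabla^j\partial_l\varphi\|_{\rm HS}\le j!\,k^{j/2}\quad(j\ge1,\ l\le d).
$$

Let $\mathcal C_0$ consist of the linear functions in $\mathcal C$. Lemma 6 shows that $f_i\in\mathcal C$ and $\|\nabla f_i(0)\|\le R$. Define

$$
\mu[\varphi_1,\varphi_2]\propto\exp\big(-\|u\|^2/2-\varphi_1(u)-\varphi_2(u)\big).
$$

For $\varphi_1,\varphi_2\in\mathcal C$, facts (F3) and (F1) give, under this law,

$$
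\mathbb E\|u\|^2\le25R^2,\qquad\mathbb E\|u\|^4\le CR^4. \tag{11}
$$

The exact chain moves to $\theta+\sqrt h\,u$ with $u\sim\mu:=\mu[f_1,f_2]$. The local problem is to approximate $\mu$.

*If $\ell$ is linear, one query gives an exact draw from $\mu[f_i,\ell]$.* To see this, let $\theta'=\theta-\sqrt h\,\nabla\ell$. Draw $z$ from (1) with center $\theta'$ and squared tolerance $s+h\ge\tau$, and then draw

$$
y\sim\mathcal N\Big(\frac{hz+s\theta'}{s+h},\ \frac{sh}{s+h}I\Big).
$$

The pair $(z,y)$ has density proportional to $e^{-U_i(z)}\gamma_s(y-z)\gamma_h(y-\theta')$. Hence $(y-\theta)/\sqrt h$ has the required law.

### C.2 Learning the Local Potentials

Write $[\varphi]_\nu=(\mathbb E_\nu\|\nabla\varphi\|^2)^{1/2}$. For an estimate $\hat f=(\hat f_1,\hat f_2)\in\mathcal C^2$, define

$$
\mathrm{err}(\hat f)=[\hat f_1-f_1]_\mu+[\hat f_2-f_2]_\mu,
$$

and set

$$
\hat\mu=\mu[\hat f_1,\hat f_2],\qquad\nu_1=\mu[f_1,\hat f_2],\qquad\nu_2=\mu[\hat f_1,f_2].
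$$

By (F2), each of these three laws is within $\mathrm{err}(\hat f)$ of $\mu$ in $W_2$. For $\varphi,\varphi'\in\mathcal C$, the gradient of $\varphi-\varphi'$ is $h$-Lipschitz. Therefore

$$
\big|[\varphi-\varphi']_\nu-[\varphi-\varphi']_\mu\big|\le h\,\mathrm{err}(\hat f),\qquad\nu\in\{\hat\mu,\nu_1,\nu_2\}. \tag{12}
$$

**Lemma 9 (Covering).** *Every nonempty $\mathcal D\subseteq\mathcal C$ contains an $\eta$-net $\mathcal A$ for the seminorm $[\cdot]_{\hat\mu}$ such that*

$$
\log|\mathcal A|\le\exp(C\Lambda^3\min\{k,d\}).
$$

*Proof.* Let $J=\lceil\log_4(8d/\eta^2)\rceil\le C\Lambda$ and $q=\lceil4J^2k\rceil$. Let $F$ be the map from $\gamma_1$ to $\hat\mu$ given by (F4). Let $P$ be the orthogonal projection in $L^2(\gamma_1)$ onto polynomials of degree less than $q$. For smooth Lipschitz $\phi$, the Hermite expansion of $\phi\circ F$ and the contraction property give

$$
\mathbb E_{\hat\mu}\phi^2\le\|P(\phi\circ F)\|_{L^2(\gamma_1)}^2+q^{-1}\mathbb E_{\hat\mu}\|\nabla\phi\|^2. \tag{13}
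$$

Applying $P$ entry by entry, define the linear map

$$
\mathcal M\varphi=\big(q^{-j/2}P((\nabla^{j+1}\varphi)\circ F)\big)_{0\le j<J}.
$$

It takes values in a Euclidean space of dimension $D\le Jd^J\binom{d+q}d$. Since $\binom{d+q}d\le\min\{(d+1)^q,(q+1)^d\}$, we have $\log D\le C\Lambda^3\min\{k,d\}$.

For $j\le J$, the choice of $q$ gives $(j!)^2(k/q)^j\le4^{-j}$. Apply (13) successively to the derivatives of $\varphi-\varphi'$ of orders $1$ to $J$. This yields

$$
[\varphi-\varphi']_{\hat\mu}^2\le\|\mathcal M\varphi-\mathcal M\varphi'\|^2+4d\,4^{-J}\le\|\mathcal M\varphi-\mathcal M\varphi'\|^2+\eta^2/2 .
$$

The same derivative bounds and (11) give $\|\mathcal M\varphi\|^2\le[\varphi]_{\hat\mu}^2+d\le CR^2$. A maximal $\eta/2$-separated subset of $\mathcal M\mathcal D$ thus has at most $(CR/\eta)^D$ elements. Choosing one preimage of each in $\mathcal D$ gives the net. ∎

**Lemma 10 (One update).** *Let $\mathcal D$ be $\mathcal C_0$ or $\mathcal C$, and set $b=2h\sqrt d$ or $b=0$, respectively. There is an integer $n\le\exp(C\Lambda^3\min\{k,d\})$ with the following property. Given $\hat f$ and $n$ independent draws from each of $\nu_1$ and $\nu_2$, one can select $\hat f^+\in\mathcal D^2$ such that, with probability at least $1-p$,*

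$$
\mathrm{err}(\hat f^+)\le6h\,\mathrm{err}(\hat f)+b+4\eta .
$$

*Proof.* We treat the first component. There is $\bar f\in\mathcal D$ with $[\bar f-f_1]_\mu\le b/2$. If $\mathcal D=\mathcal C$, take $\bar f=f_1$. Otherwise take the linear function with slope $\mathbb E_\mu\nabla f_1$. This slope has norm at most $R+5hR\le2R$, and (F1) bounds the error by $h\sqrt d$.

Let $\mathcal A$ be the net of Lemma 9, which depends only on known quantities. Applying (12) twice shows that some $\varphi\in\mathcal A$ satisfies

$$
[\varphi-f_1]_{\nu_1}\le b/2+\eta+2h\,\mathrm{err}(\hat f). \tag{14}
$$

For $\varphi\in\mathcal A$, let $G_\varphi(u)=\|u\|^2/2+\varphi(u)+\hat f_2(u)$. Integration by parts gives the score matching identity

$$
\mathbb E_{\nu_1}\big[\|\nabla G_\varphi\|^2-2\Delta G_\varphi\big]=[\varphi-f_1]_{\nu_1}^2-\mathbb E_{\nu_1}\|\nabla\log\nu_1\|^2 .
$$

The integrand on the left is known. By (11), its second moment is at most $CR^4$. With $n=\lceil CR^4\eta^{-4}\log(2|\mathcal A|/p)\rceil$ draws, medians of means estimate all these expectations to within $\eta^2/2$, with probability at least $1-p/2$.

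Let $\hat f_1^+$ minimize the estimates. On this event, $[\hat f_1^+-f_1]_{\nu_1}$ exceeds the right side of (14) by at most $\eta$. One more application of (12) gives

$$
[\hat f_1^+-f_1]_\mu\le b/2+2\eta+3h\,\mathrm{err}(\hat f).
$$

Adding the same bound for the second component proves the lemma. ∎

When $\hat f$ is linear, each draw needed in Lemma 10 costs one query. The next lemma handles nonlinear estimates.

**Lemma 11 (Resampling).** *If $\mathrm{err}(\hat f)\le\sqrt d$, then $n'$ queries produce a point whose law is within $e^{5h^2d}/\sqrt{n'}$ of $\nu_i$ in total variation.*

*Proof.* Take $i=1$, and let $u_0$ be the mode of $\hat\mu$. Set $\ell(u)=\nabla\hat f_2(u_0)^\top u$ and $r=\hat f_2-\ell$. The function $r$ is convex and satisfies $\|\nabla r(u)\|\le h\|u-u_0\|$.

For $\lambda\ge0$, let $\beta_\lambda\propto e^{-G_\lambda}$, where $G_\lambda=\|u\|^2/2+f_1+\ell+\lambda r$. Each $G_\lambda$ is $1$-strongly convex, $\beta_1=\nu_1$, and a draw from $\beta_0$ costs one query. Moreover, $\nabla G_\lambda(u_0)=\nabla(f_1-\hat f_1)(u_0)$. By (F3) and (12),

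$$
\|\nabla G_\lambda(u_0)\|\le[f_1-\hat f_1]_{\hat\mu}+h\sqrt d\le2\sqrt d .
$$

Facts (F1) and (F3) now give $\mathrm{Var}_{\beta_\lambda}r\le9h^2d$. This variance is the second derivative of $\Xi(\lambda)=\log\int e^{-G_\lambda}$. The weight $w=d\beta_1/d\beta_0$ therefore satisfies

$$
\log\mathbb E_{\beta_0}w^2=\Xi(2)-2\Xi(1)+\Xi(0)\le9h^2d .
$$

Draw $u_1,\dots,u_{n'}$ from $\beta_0$, and select one with probability proportional to $e^{-r(u_j)}$. For $|\phi|\le1$,

$$
\Big|\frac{\sum_jw(u_j)\phi(u_j)}{\sum_jw(u_j)}-\frac1{n'}\sum_jw(u_j)\phi(u_j)\Big|\le\Big|1-\frac1{n'}\sum_jw(u_j)\Big| .
$$

The second term on the left has mean $\int\phi\,d\nu_1$. The right side has mean at most $(\mathbb E_{\beta_0}w^2/n')^{1/2}$, which proves the claim. ∎

### C.3 The Sampler and Its Error

The *local routine* at $\theta$ starts from $\hat f=(0,0)$ and proceeds as follows.

1. Apply Lemma 10 $L$ times with $\mathcal D=\mathcal C_0$.
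2. Apply Lemma 10 once with $\mathcal D=\mathcal C$.
3. If $24h^2\sqrt d>\eta$, apply Lemma 10 another $L$ times with $\mathcal D=\mathcal C$. Obtain each required draw from Lemma 11, with $n'=\lceil(2n/p)^2e^{10h^2d}\rceil$.
4. Draw $u$ from the known law $\hat\mu$, and return $\theta+\sqrt h\,u$.

Only finitely many estimates can occur, and the nets do not depend on $\theta$. They can therefore be fixed in advance, and the routine is measurable.

*Accuracy of the routine.* Suppose that every update satisfies the bound of Lemma 10. The initial error is at most $3R$, and $6h\le1/2$. After Step 1, the error is thus at most $4h\sqrt d+9\eta$. After Step 2, it is at most

$$
24h^2\sqrt d+8\eta\le\sqrt d .
$$

If Step 3 is skipped, this is at most $9\eta$. Otherwise the error stays below $\sqrt d$ during Step 3, so Lemma 11 applies. It ends below $2^{-L}\sqrt d+8\eta\le9\eta$.

The draws in Steps 1 and 2 are exact, so each update there fails with probability at most $p$. In Step 3, approximate draws add at most $p$ per update. The final estimate therefore satisfies $\mathrm{err}(\hat f)\le9\eta$ with probability at least $1-4Lp=1-\epsilon/(8T)$. Call this event *success*. On success, (F2) gives

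$$
D_{\rm KL}(\mu\|\hat\mu)\le(9\eta)^2/2=\epsilon^2/(32T). \tag{15}
$$

*Accuracy of the sampler.* The split sampler runs $T$ steps of the proximal sampler, using the local routine for each conditional draw. It returns the origin if some $\|\theta_t\|$ exceeds $R$, and returns $x_T$ otherwise.

For the analysis, define an intermediate chain. When $\|\theta_t\|\le R$, it uses the local routine conditioned on success. Otherwise it uses the exact conditional law. By (15), convexity of the divergence and the chain rule, the divergence of the exact path law from the intermediate path law is at most $\epsilon^2/32$. These two path laws are thus within $\epsilon/8$ in total variation.

By (10), the intermediate chain has some $\|\theta_t\|>R$ with probability at most $\epsilon/4$. The sampler can be coupled with it until such an exit or a failure of the routine. Their outputs therefore differ with probability at most $3\epsilon/8$. Adding the smoothing bias and the mixing error, the total variation distance to $\pi$ is at most

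$$
\frac\epsilon8+\frac{3\epsilon}8+\frac\epsilon4+\frac\epsilon8<\epsilon .
$$

*Number of draws.* The sampler makes at most $2T(2L+1)nn'$ queries, and the factor $n'$ is absent when Step 3 is skipped. Since $k\le1+8\tau\sqrt d/\epsilon$ and $h^2d\le1+\tau^2d$, the general bound follows.

Finally, suppose that $\tau^3d\le c\epsilon^2/(\kappa\Lambda)$. If $h=\tau$, then $T\le C\kappa\Lambda/h$ implies $24h^2\sqrt d\le\eta$ for $c$ small enough, so Step 3 is skipped. If $h=s$, then $h^2d\le1$. In both cases the term $C\tau^2d$ is not needed. ∎

## References

D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 2000.

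R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, 83, 1988.

Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

A. Durmus and É. Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli*, 25, 2019.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19, 1991.

J. Fan, B. Yuan and Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. *COLT*, 2023.

P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 62, 2017.

A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 6, 2005.

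P. K. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. Preprint, 2017.

Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

J. Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16, 1979.

L. Liu and S. Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461, 2026.

E. Milman. Spectral estimates, contractions and hypercontractivity. *J. Spectr. Theory*, 8, 2018.

OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.

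L. J. Rendell, A. M. Johansen, A. Lee and N. Whiteley. Global consensus Monte Carlo. *J. Comput. Graph. Statist.*, 30, 2021.

M. Vono, N. Dobigeon and P. Chainais. Split-and-augmented Gibbs sampler: application to large-scale inference problems. *IEEE Trans. Signal Process.*, 67, 2019.

M. Vono, D. Paulin and A. Doucet. Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting. *JMLR*, 23, 2022. arXiv:1905.11937.

W. Wang, J. Weare and A. R. Dinner. Composing diffusion priors with explicit physical context via generative Gibbs sampling. arXiv:2605.10642, 2026.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

B. Yuan, J. Fan, J. Liang, A. Wibisono and Y. Chen. On a class of Gibbs sampling over networks. arXiv:2306.13801, 2023.

H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
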